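# Rate-Adaptive Estimation in the Accelerated Failure Time Model for Interval-Censored Data with Csörgő–Révész Baselines

Claude

*Autonomous unpublished manuscript*

## Abstract

When the baseline distribution in an accelerated failure time model has a finite endpoint, the information about the regression coefficients can be infinite, and root-$n$ estimators are then suboptimal. We find the optimal rate as an explicit functional of the baseline and the examination scheme. A single estimator, which knows neither, attains within a constant factor the rate available when both are known. The result is uniform and covers schemes ranging from one examination per subject to exact observation. It assumes bounded, nondegenerate covariates, bounded coefficients, and the Csörgő–Révész condition on the error law. It also assumes recorded examination schedules that are comparably dense over a window outside which the information is bounded. The bounds in these assumptions are taken as known. Honest confidence balls of the optimal order are also given. If the density jumps at its right endpoint, is regular elsewhere, and separated examinations occur at frequency $K=o(n)$, a one-step estimator is asymptotically normal at rate $\{nK\log(n/K)\}^{1/2}$. Its variance is the best possible for a baseline known up to scale.

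**Key Words and Phrases:** Accelerated failure time model; Adaptive estimation; Hellinger distance; Infinite Fisher information; Interval censoring; Truncated baseline.

## 1 Introduction

The basic question about a semiparametric regression model is how much is lost by leaving the baseline unspecified. For uncensored data with finite Fisher information, nothing is lost asymptotically in estimating the slopes (Bickel, 1982; see Stone, 1975, for location). For the censored accelerated failure time (AFT) model there are root-$n$, and in some cases efficient, estimators for right-censored data (Ding and Nan, 2011), current status data (Klein and Spady, 1993; Groeneboom and Hendrickx, 2018), and other interval-censored data (Tian and Cai, 2006; Gao, Zeng and Lin, 2017).

Guan (2019) fitted the AFT model by Bernstein polynomials to a mixture of uncensored and interval-censored observations. He allowed the baseline a finite endpoint and illustrated his conditions by the truncated Weibull distribution. For uncensored data he stated a root-$n$ bound for the coefficients, up to an iterated logarithm. In this example, however, the endpoint moves with the covariates and the information is infinite. The optimal error is of order $n^{-1}$ for uncensored data. We shall see that it is of order $(n\log n)^{-1/2}$ for current status data whose follow-up passes the endpoint. This raises the question of whether the baseline can still be left unspecified without loss when it determines the rate itself.

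For densities of known parametric form, nonregular rates are classical (Woodroofe, 1972; Ibragimov and Has'minskii, 1981; Chernozhukov and Hong, 2004). Extreme regression quantiles exploit a sharp endpoint without a full parametric model, but are not rate optimal for regular densities (Smith, 1994; Chernozhukov, 2005).

The closest work on adaptation concerns uncensored data. Baraud, Birgé and Sart (2017) select among candidate error densities. Kao, Xu and Zhang (2023) adapt to the endpoint behaviour of a symmetric density. Compton and Valiant (2025) nearly attain the two-point testing rate for the centre of a mixture of symmetric log-concave densities, and show that this is impossible over all symmetric unimodal densities. These upper bounds lose logarithmic factors. Such a loss would erase the whole gain in the current status example.

We obtain the known-baseline rate with no logarithmic loss and no symmetry assumption, for censored and uncensored data together. The error law must satisfy the condition of Csörgő and Révész (1978), which admits log-concave densities and power-type zeros, jumps and poles at the endpoints. The examination schedules must be recorded and must cover any singular endpoint. Section 2 gives the estimators and Section 3 the precise assumptions and results. The proofs are in the Appendix.

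## 2 Methodology

Let $T$ be an event time and $X$ a $d$-dimensional covariate. The AFT model is
$$\log T=\gamma^{\mathsf T}X+\varepsilon ,$$
where $\varepsilon$ has unknown distribution function $F$ and density $f$. The baseline survival function is $1-F(\log t)$. We assume known bounds on $X$ and $\gamma$, and rescale so that $\|X\|\le1$ and $\|\gamma\|\le1$.

The logarithms of a subject's examination times form a random closed set $\mathcal U$, and $(X,\mathcal U)$ is independent of $\varepsilon$. For each of $n$ independent subjects we observe $X$, $\mathcal U$, and the statuses $1\{\log T\le u\}$, $u\in\mathcal U$. A single point gives current status data, $k$ points give Case $k$ data, and $\mathcal U=\mathbb R$ gives an uncensored observation. Let
$$W(a)=\inf\{u-a:u\in\mathcal U,\ u\ge a\}$$
be the wait from $a$ to the next examination.

For a candidate value $\theta$ and a closed interval $I$ with left endpoint $a$, put
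$$V_i=a+W_i(a+\theta^{\mathsf T}X_i),\qquad \Delta_i=1\{\log T_i\le V_i+\theta^{\mathsf T}X_i\}.$$
Subject $i$ is *examined in $I$* if $V_i\in I$. Let $N(\theta,I)$ be the number of such subjects. Given the covariates and schedules,
$$\Pr(\Delta_i=1)=F\{V_i+(\theta-\gamma)^{\mathsf T}X_i\}. \tag{1}$$
Cut $I$ into $\lceil |I|/h\rceil$ cells of length $h$, the last possibly shorter. Let $\tilde X_i$ be $X_i$ minus the mean covariate of the subjects whose $V$ lies in the same cell. Define
$$\Phi(\theta,I)=\sum_{i:V_i\in I}\tilde X_i\Delta_i .$$
By (1), this statistic is nearly centred at $\theta=\gamma$.

We combine such statistics over intervals between estimated quantiles. Narrow intervals can be located only when $\gamma$ is already known accurately, so the estimate is refined by repeated halving.

**Algorithm for finding $\hat\gamma$.** The inputs are the constants $L$ and $\kappa$ of Section 3 and two small powers of $1/2$, denoted $R_0$ and $\beta$. Put $R_j=2^{-j}R_0$. *Tiles* are consecutive closed intervals of equal length covering $[-L-2,L+2]$. Split the sample into two halves. Take $0/0=0$ and break ties by a fixed rule.

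- **Step 0.** Put $h=\beta R_0$. Let $\gamma^{(0)}$ minimize $\|\sum_I\Phi(\theta,I)/N(\theta,I)\|$ over $\theta\in h\mathbb Z^d$ with $\|\theta\|\le1$. The sum is over tiles of length $h$. Set $j=0$.

- **Step 1.** Put $r=R_j$, and use the first half with $\theta=\gamma^{(j)}$. For each tile $I$ of length $r$, let $\hat F(I)$ be the mean of $\Delta_i$ among the subjects examined in $I$. For $k\in\mathbb Z$ put
$$\hat q_k=-L-2+r\,\#\{I:\hat F(I)\le e^k/(1+e^k)\},\qquad \hat w_k=\hat q_{k+1}-\hat q_k .$$
Let $\mathcal K$ consist of those $k$ for which
$$e^{|k|}\le N(\gamma^{(j)},[0,r]),\qquad \hat w_k\ge100r,\qquad [\hat q_k,\hat q_{k+1}]\subset[-L-1,L+1].$$
Let $I_k$ be the middle half of $[\hat q_k,\hat q_{k+1}]$.

- **Step 2.** Use the second half with $h=\beta r$. Let $\gamma^{(j+1)}$ minimize the norm of
$$\Psi(\theta)=\sum_{k\in\mathcal K}\Phi(\theta,I_k)/\hat w_k$$
over $\theta\in h\mathbb Z^d$ with $\|\theta-\gamma^{(j)}\|\le2r$. Record
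$$\hat s_j=r^2\sum_{k\in\mathcal K}e^{-|k|}N(\gamma^{(j+1)},I_k)/\hat w_k^2 .$$

- **Step 3.** Repeat Steps 1 and 2 for all $j<j_n=\lceil2\kappa\log_2n\rceil$. Let $\hat\gamma$ be the projection of $\gamma^{(j_n)}$ onto the unit ball.

No stopping rule is needed. Once the data cease to be informative, the remaining moves have a small geometric sum.

The construction borrows several familiar devices: localization by tests on shrinking nets (Le Cam, 1973), local differencing (Yatchew, 1997), combination across quantile levels (Zou and Yuan, 2008), and monotone rearrangement (Chernozhukov, Fernández-Val and Galichon, 2010).

**A one-step estimator for a truncated baseline.** Suppose $f$ jumps to zero at an unknown right endpoint $\tau$, and examinations occur at frequency $K$, as in Condition 1 below. Put
$$\ell_n=\log(n/K),\quad \delta_n=(nK\ell_n)^{-1/2},\quad z_-=\ell_n(nK)^{-1/2},\quad z_+=(K\ell_n)^{-1}.$$
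Let $\theta$ be $\hat\gamma$ rounded to $\delta_n\mathbb Z^d$. Let $\hat\tau$ be the largest $u-\theta^{\mathsf T}X_i$ with $u\in\mathcal U_i$ and $\log T_i>u$, rounded to $(nK)^{-1/2}\mathbb Z$.

Use the whole sample with $I=[\hat\tau-z_+,\hat\tau-z_-]$ and $h=(nK)^{-2/3}$. Let $z_i$ be the distance from the left endpoint of subject $i$'s cell to $\hat\tau$. With sums over the subjects examined in $I$, define
$$M_n=\sum\frac{\tilde X_i\tilde X_i^{\mathsf T}}{z_i},\qquad \hat f_\tau=\frac{\sum(1-\Delta_i)/z_i^2}{\sum1/z_i},\qquad \gamma^*=\theta-(\hat f_\tau M_n)^{-1}\sum\frac{\tilde X_i\Delta_i}{z_i}.$$

## 3 Asymptotic Results

Fix $\kappa\ge1$ and an integer $L\ge1$. We use three assumptions.

**(A1)** $\|X\|\le1$, $\|\gamma\|\le1$, and every eigenvalue of $\mathrm{Var}(X)$ is at least $1/\kappa$.

**(A2)** There is a measure $\mu$ on $[0,1]$, with $\pi(v)=\mu[0,v\wedge1]$ and $\pi(1)\ge1/\kappa$, such that
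$$\Pr\{W(a)\in B\mid X=x\}\ge\mu(B),\qquad \Pr\{W(a)\le v\mid X=x\}\le\kappa\pi(v)$$
for all $x$, all $|a|\le L+4$, all Borel sets $B\subset[0,1]$ and all $v>0$.

**(A3)** $F$ is continuous and has a positive density on the interval $\{0<F<1\}$. On that interval the function
$$w=F(1-F)/f$$
is $\kappa$-Lipschitz. The lower and upper quartiles lie in $[-L,L]$ and are at least $1/\kappa$ apart. Finally, $\int_{|t|>L}w^{-2}\,dF\le\kappa$.

**Remark 1.** Since $w'=1-2F-F(1-F)f'/f^2$, the Lipschitz condition is the Csörgő–Révész condition that $F(1-F)|f'|/f^2$ be bounded. For log-concave $f$ we have $-f^2/(1-F)\le f'\le f^2/F$, so $|w'|\le1$. Thus Weibull, log-normal, log-logistic and gamma baselines, and their truncations to intervals, satisfy (A3) for suitable $\kappa$ and $L$. So do Student and beta errors with any parameters.

**Remark 2.** Up to constants, $\pi(v)$ is the chance of an examination in an interval of length $v$. Suppose that, given $X$, there are $K$ independent log examination times whose density lies between two positive constants on $[-L-5,L+5]$. The wait then has density at least $cK$ on $[0,c/K]$. Hence (A2) holds with $\pi(v)\asymp1\wedge Kv$ and with $\kappa$ independent of $K$. The same is true for visits $1/K$ apart in calendar time, with a uniform random phase, that continue through this window. Leaving a random fraction $\rho$ of subjects uncensored gives $\pi(v)\asymp\rho+(1\wedge Kv)$.

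Define
$$H(r)=\int\Big\{\frac{r}{w(t)\vee r}\Big\}^2\pi\{w(t)\vee r\}\,dF(t),\qquad r_n=\inf\{r\in(0,1]:nH(r)\ge1\},$$
with $r_n=1$ if the set is empty. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $(d,\kappa,L)$. In Theorems 1–3 the baseline and the examination scheme may therefore change with $n$.

**Theorem 1.** *Assume (A1)–(A3). Let $\gamma_0,\gamma_1$ lie in the unit ball with $\|\gamma_1-\gamma_0\|=r_n/M$, where $M\ge2$. Every estimator $\tilde\gamma$, even one that knows $F$ and the law of $(X,\mathcal U)$, satisfies*
$$\max_{i=0,1}\Pr\nolimits_{\gamma_i}\{\|\tilde\gamma-\gamma_i\|\ge r_n/(2M)\}\ge\tfrac12-CM^{-1/(4\kappa)}.$$

**Theorem 2.** *There are choices of $R_0$ and $\beta$, depending only on $(d,\kappa,L)$, such that under (A1)–(A3), for every $n\ge2$,*
$$\Pr(\|\hat\gamma-\gamma\|>r)\le C\{nH(r)\}^{-1/3},\qquad 0<r\le1 .$$
*In particular, $\Pr(\|\hat\gamma-\gamma\|>Mr_n)\le CM^{-1/(6\kappa)}$ for every $M\ge1$.*

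The two bounds match for each individual baseline and scheme satisfying the assumptions. The next result shows that the unknown precision can also be assessed from the data.

**Theorem 3.** *For each $\alpha\in(0,1)$ there are $M$, $C'$ and $n_0$, depending only on $(\alpha,d,\kappa,L)$, with the following property. Let $\hat\jmath$ be the first $j$ with $\hat s_j<M$, or $j_n$ if there is none. Under (A1)–(A3), for $n\ge n_0$,*
$$\Pr\big(\|\hat\gamma-\gamma\|\le5R_{\hat\jmath}\le C'r_n\big)\ge1-\alpha .$$

**Proposition 4.** *Assume (A2) and (A3), with $F$ fixed. Suppose $F$ has a finite right endpoint $\tau$, with $f(\tau-z)\asymp z^{\nu-1}$ as $z\downarrow0$ for some $\nu>0$, and that $\int_{-\infty}^tw^{-2}dF<\infty$ for $t<\tau$. Let $\pi(v)\asymp1\wedge Kv$ with $1\le K\le\infty$, and put $\bar K=K\wedge n^{1/\nu}$. Then $r_n$ has the following order, uniformly in $K$.*

| Endpoint | General $K$ | Fixed $K$ | Uncensored |
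|---|---|---|---|
| $\nu<1$ | $(n\bar K)^{-1/(1+\nu)}$ | $n^{-1/(1+\nu)}$ | $n^{-1/\nu}$ |
| $\nu=1$ | $\{n\bar K\log(en/\bar K)\}^{-1/2}$ | $(n\log n)^{-1/2}$ | $n^{-1}$ |
| $1<\nu<2$ | $n^{-1/2}\bar K^{\nu/2-1}$ | $n^{-1/2}$ | $n^{-1/\nu}$ |
| $\nu=2$ | $\{n\log(e\bar K)\}^{-1/2}$ | $n^{-1/2}$ | $(n\log n)^{-1/2}$ |
| $\nu>2$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

The truncated Weibull baseline has $\nu=1$. For such a jump we also obtain the sharp constant.

**Condition 1.** The law of $X$, the distribution $F$, and $\gamma$ with $\|\gamma\|<1$ are fixed. Moreover:

- $F$ has a finite right endpoint $\tau$, with $f_\tau=f(\tau-)\in(0,\infty)$ and $\int_{-\infty}^tw^{-2}dF<\infty$ for $t<\tau$.
- For a known sequence $1\le K=o(n)$ and a fixed $c_0>0$, the points of $\mathcal U$ are at least $c_0/K$ apart.
- Given $X=x$, these points have intensity $Kg(u\mid x)$ on $|u|\le L+5$. The fixed function $g$ lies between positive constants and is continuous in $u$, uniformly in $x$.

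A fixed current status or separated Case $k$ design corresponds to $K=1$. Put
$$g_X=g(\tau+\gamma^{\mathsf T}X\mid X),\qquad \bar x=\frac{\mathrm E(g_XX)}{\mathrm Eg_X},\qquad J=\frac{f_\tau}2\,\mathrm E\{g_X(X-\bar x)(X-\bar x)^{\mathsf T}\}.$$

**Theorem 5.** *Under (A1)–(A3) and Condition 1,*
$$\{nK\log(n/K)\}^{1/2}(\gamma^*-\gamma)\ \to\ N(0,J^{-1})$$
*in distribution. The parametric model with known $F$, error distribution $F(\cdot-a)$ and unknown $(a,\gamma)$ is locally asymptotically normal at $a=0$ at this rate. In that model $\gamma^*$ is regular and attains the bound of the convolution theorem.*

**Remark 3.** Under Condition 1, doubling the frequency of visits has the same first-order effect on the variance as doubling the number of subjects. For a fixed baseline with $\int w^{-2}dF<\infty$, in contrast, $r_n\asymp n^{-1/2}$ however often the subjects are examined.

## 4 Concluding Remarks

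Under (A1)–(A3), ignorance of the baseline costs at most a constant factor, whether the Fisher information is finite or infinite. Under Condition 1, ignorance of its shape costs nothing to first order.

The assumptions exclude interior jumps of the density. They also require the whole schedule to be recorded, including visits planned after the event. The constants in Theorems 1–3 are not optimized, and the search in Step 2 is exponential in $d$. We make no claim that $\hat\gamma$ is efficient in the regular case, and we have not studied it numerically.

## 5 Appendix

### 5.1 Preliminaries

Cover $[0,\lambda v\wedge1]$ by at most $\lceil\lambda\rceil$ intervals of length $v$. The two inequalities in (A2) give
$$\pi(\lambda v)\le2\kappa\lambda\,\pi(v),\qquad\lambda\ge1,\ v>0. \tag{2}$$

Let $Q$, defined on $\mathbb R$, be the inverse of $\operatorname{logit}F$. Then $Q'=w\circ Q$, so $|(\log Q')'|\le\kappa$ almost everywhere. Put $q_k=Q(k)$ and $w_k=q_{k+1}-q_k$, and call $[q_k,q_{k+1}]$ *band $k$*. Band 0 lies between the quartiles, and
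$$w_0\asymp1,\qquad e^{-\kappa}\le \frac{w_{k+1}}{w_k}\le e^\kappa,\qquad w\asymp w_k\ \text{ and }\ f\asymp \frac{e^{-|k|}}{w_k}\ \text{ on band }k. \tag{3}$$
Write $G(v,r)=\{r/(v\vee r)\}^2\pi(v\vee r)$. By (2) and (3), for $r\le1$,
$$H(r)\asymp\sum_ke^{-|k|}G(w_k,r),\qquad G(v,r)\le2\kappa\pi(r),\qquad H(r)\ge cr^2. \tag{4}$$
The last bound comes from band 0. By the last part of (A3),
$$\sum_{k:\ \text{band }k\text{ misses }(-L,L)}e^{-|k|}w_k^{-2}\le C. \tag{5}$$
The function $H$ is nondecreasing and right-continuous. Fix $R_0\le1/16$ so small that (A3) guarantees $w_0\ge120R_0$.

**Lemma 1.** *(a) If $\lambda\ge1$ and $\lambda r\le1$, then $c\lambda^{1/(2\kappa)}\le H(\lambda r)/H(r)\le C\lambda^2$.*

*(b) For $r\le R_0$, let $\mathcal A$ index the bands that lie in $[-L-\frac12,L+\frac12]$ and have $w_k\ge120r$. Then $\sum_{k\in\mathcal A}e^{-|k|}G(w_k,r)\ge cH(r)$.*

*Proof.* (a) By (2), $G(v,\lambda r)\le2\kappa\lambda^2G(v,r)$, which gives the upper bound. If $w_k\ge\lambda r$, then $G(w_k,r)=\lambda^{-2}G(w_k,\lambda r)$.

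For the remaining $k\ge0$, let $j$ be the smallest of them. Then $w_j\ge c\lambda r$ by (3), and $H(\lambda r)\ge ce^{-j}\pi(\lambda r)$. Each such $k=j+i$ satisfies
$$G(w_k,r)\le\pi(\lambda r)\min(1,Ce^{\kappa i}/\lambda)^2\le C\pi(\lambda r)e^{i/2}\lambda^{-1/(2\kappa)}.$$
Multiplying by $e^{-j-i}$ and summing gives at most $C\lambda^{-1/(2\kappa)}H(\lambda r)$. Negative indices are treated in the same way.

(b) Let $j>0$ be the first index with $w_j<120r$, if there is one. The positive indices with $w_k<120r$ contribute at most $Ce^{-j}\pi(120r)$ to the sum in (4). This is at most a constant times the term $j-1$, because $120r\le w_{j-1}\le120e^\kappa r$. The same argument applies to negative indices. So the bands of width at least $120r$ contribute at least $cH(r)$.

A band not contained in $[-L-\frac12,L+\frac12]$ either occurs in (5) or has width at least $1/2$. These bands contribute at most $Cr^2$ in total. Band 0 belongs to $\mathcal A$ and contributes at least $cr^2$. ∎

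### 5.2 Proof of Theorem 1

Write $\mathsf h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ for finite measures. This quantity does not increase under measurable maps, and
$$\mathsf h^2\Big(\sum P_k,\sum P_k'\Big)\le\sum\mathsf h^2(P_k,P'_k).$$

Let $\chi(z)=\cos(\pi z/2)1\{|z|\le1\}$, where $\pi$ here is the usual constant, so that $\sum_k\chi^2(z-k)=1$. Put $\phi_k=\sqrt f\,\chi(\operatorname{logit}F-k)$. Then $f=\sum\phi_k^2$. Each $\phi_k$ is absolutely continuous and supported on $[q_{k-1},q_{k+1}]$. On that interval $|\phi_k'|\le C\sqrt f/w_k$, since $|f'/f|\le(\kappa+1)/w$. Hence, for $|y|\le r$,
$$\int\{\phi_k(t-y)-\phi_k(t)\}^2dt\le Ce^{-|k|}\min(1,r/w_k)^2 .$$

Condition on $(X,\mathcal U)$. Passing from $\gamma_0$ to $\gamma_1$ shifts $\varepsilon$ by at most $r=\|\gamma_1-\gamma_0\|$. Put $B_k=[q_{k-1}-r,q_{k+1}+r]$. If $\mathcal U-\gamma_0^{\mathsf T}X$ misses $B_k$, censoring maps the measure with density $\phi_k^2$ and its shift to the same measure. The conditional laws of one observation therefore satisfy
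$$\mathsf h^2\le C\sum_ke^{-|k|}\min(1,r/w_k)^2\,1\{\mathcal U-\gamma_0^{\mathsf T}X\text{ meets }B_k\}. \tag{6}$$

If $B_k\subset[-L-3,L+3]$, the indicator has expectation at most $C\pi(w_k\vee r)$. Every other $k$ either occurs in (5) or has $w_k\ge c$, and these indices contribute at most $Cr^2$. By (4), the unconditional squared distance is at most $CH(r)$.

Take $r=r_n/M$. Since $nH(r_n/2)<1$, Lemma 1(a) gives $nH(r)\le CM^{-1/(2\kappa)}$. The laws of the two samples are thus within $CM^{-1/(4\kappa)}$ in total variation. Le Cam's two-point inequality completes the proof. ∎

### 5.3 Proof of Theorem 2

In this subsection $c$ and $C$ do not depend on $\beta$, while $C_\beta$ may. Write $b=\theta-\gamma$, and let $v$ be a unit vector with $b=\|b\|v$.

**Lemma 2.** *For small enough $\beta$, $\Pr(\|\gamma^{(0)}-\gamma\|>R_0)\le C_\beta/n$.*

*Proof.* Let $\Gamma_t(\theta)$ be the covariance of $X$ and $\Delta$ given examination in the tile $[t,t+h]$. This event has probability at least $\pi(h)\ge ch$, and there are at most $C_\beta$ pairs $(t,\theta)$. By Chebyshev's inequality, every sample covariance $\Phi/N$ is within $h$ of its $\Gamma_t(\theta)$, except with probability $C_\beta/n$.

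Given examination in the tile, $X$ has a density $\omega_t\in[1/\kappa,\kappa]$ relative to its original law. By (1), the conditional mean of $\Delta$ given also $X$ lies between $F(t+b^{\mathsf T}X)$ and $F(t+h+b^{\mathsf T}X)$. These differences sum over $t$ to at most one. Thus, with $X'$ an independent copy of $X$,
$$h\sum_t\Gamma_t(\theta)=\frac h2\sum_t\mathrm E\big[\omega_t(X)\omega_t(X')(X-X')\{F(t+b^{\mathsf T}X)-F(t+b^{\mathsf T}X')\}\big]+O(h).$$

Compare the sums with integrals and use $F(L)-F(-L)\ge1/2$. For $-2\le y'\le y\le2$ this gives
$$(y-y')/2-2h\le h\sum_t\{F(t+y)-F(t+y')\}\le y-y'+2h .$$
After taking the inner product with $v$, each integrand in the preceding expectation is nonnegative. So (A1) gives
$$c\|b\|-Ch\le\Big\|h\sum_t\Gamma_t(\theta)\Big\|\le C(\|b\|+h).$$
Some candidate has $\|b\|\le\sqrt d\,h$. The minimizer therefore has $\|b\|\le C\beta R_0\le R_0$. ∎

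**Lemma 3.** *Let $r=R_j$ and $s=nH(r)$. Run Steps 1 and 2 from a nonrandom point within $r$ of $\gamma$. For small enough $\beta$, with probability at least $1-C_\beta s^{-1/3}$, the output is within $r/2$ of $\gamma$ and $cs\le\hat s_j\le Cs$.*

*Proof.* We write $n$ for the size of each half, which changes only constants. We may suppose that $s$ exceeds a large constant depending on $\beta$. Put
$$m=n\pi(r),\qquad k_*=\lfloor\log(m/\sqrt s)\rfloor .$$
By (4), $m\ge cs$. Hence $k_*\ge1$ and $me^{-k_*}\asymp\sqrt s$.

*(i) The estimated quantiles.* Let $\bar q_k$ be the projection of $q_k$ onto the window $[-L-2,L+2]$. We claim that, except with probability $Ce^{-c\sqrt s}$,
$$|\hat q_k-\bar q_k|\le\frac{e^{-\kappa}}{20}(w_k\wedge1)+4r\qquad\text{for all }|k|\le k_*+1. \tag{7}$$
Call a point $t$ of the window *misclassified* if its tile $I$ satisfies $1\{\hat F(I)\le F(q_k)\}\ne1\{t\le q_k\}$. The left side of (7) is at most the Lebesgue measure of the misclassified set.

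The number $N$ examined in a tile is at least $m/2$, except with probability $e^{-m/8}$. Given $N$, the number of events is binomial. Its success probability lies between $F(t-2r)$ and $F(t+2r)$ for every $t$ in the tile.

Suppose $|t-q_k|=y+2r$ with $y>0$. Since $|Q(k\pm z)-Q(k)|\le Cw_k(e^{\kappa z}-1)$, the logit of the success probability lies on the same side of $k$ as $t$ does of $q_k$, at distance at least
$$z=\kappa^{-1}\log(1+cy/w_k).$$
The Kullback–Leibler divergence between Bernoulli laws with logits $k$ and $k\pm z$ is at least
$$\tfrac14e^{-|k|}\int_0^z(z-u)e^{-u}du\ge ce^{-|k|}\min(z,z^2).$$

Fix a small $\eta>0$ and put $m_k=me^{-|k|}$. For $y\ge\eta w_k$, Chernoff's inequality bounds the probability that $t$ is misclassified by
$$(1+cy/w_k)^{-c_\eta m_k}+e^{-m/8}.$$
Integrate over the window, using $w_k\ge ce^{-\kappa|k|}\ge cm^{-\kappa}$ for the second term. The misclassified set outside the zone $|t-q_k|\le\eta w_k+2r$ has expected measure at most $C_\eta(w_k\wedge1)e^{-c_\eta m_k}$. By Markov's inequality, its measure is at most $\eta(w_k\wedge1)$ for all $|k|\le k_*+1$, except with probability $C_\eta e^{-c_\eta\sqrt s}$.

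The zone has length $2\eta w_k+4r$. The Lipschitz condition gives $w_k\le C(1+|q_k|)$. So, for small $\eta$, the zone meets the window only if $w_k\le C$. The total misclassified measure is therefore at most $C\eta(w_k\wedge1)+4r$. A suitable fixed $\eta$ proves (7).

We also require the first-half count in $[0,r]$ to lie in $[m/2,2\kappa m]$. This fails with probability at most $Ce^{-cm}$. From now on we condition on a first half with these properties.

*(ii) The selected intervals.* Put $\mathcal K_1=\{k\in\mathcal K:|k|\le k_*\}$ and $\mathcal K_2=\mathcal K\setminus\mathcal K_1$.

The right side of (7) is less than $1/2$. So for $k\in\mathcal K_1$ the projection moves neither $q_k$ nor $q_{k+1}$, and each is estimated within $w_k/20+4r$. Since $\hat w_k\ge100r$, it follows that
$$0.8\hat w_k\le w_k\le1.2\hat w_k,\qquad I_k+[-3r,3r]\subset[q_k,q_{k+1}]. \tag{8}$$

Conversely, (7) shows that every $k\in\mathcal A$ with $|k|\le k_*$ belongs to $\mathcal K_1$. By (4),
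$$n\sum_{|k|>k_*}e^{-|k|}G(w_k,r)\le Cme^{-k_*}\le C\sqrt s .$$
Put $a_k=e^{-|k|}w_k^{-2}$. Lemma 1(b) now gives
$$\mathcal N:=n\sum_{k\in\mathcal K_1}a_k\pi(w_k)\asymp s/r^2. \tag{9}$$

The set $\mathcal K_2$ has at most $C\log s$ elements. Let $k\in\mathcal K_2$ be negative. Then $-L-1\le\hat q_{k+1}\le\hat q_{-k_*}$, so $\bar q_{-k_*}=q_{-k_*}$. The interval $I_k$ ends at least $25r$ before $\hat q_{k+1}$. By (7), $I_k+[-3r,3r]$ lies to the left of $q_{-k_*+1}$, where $F\le Ce^{-k_*}$. In the same way, for positive $k\in\mathcal K_2$ we have $1-F\le Ce^{-k_*}$ on $I_k+[-3r,3r]$.

*(iii) The contribution of $\mathcal K_2$.* Fix a candidate $\theta$, so that $\|b\|\le3r$. Because $\sum\tilde X_i=0$, the norm of $\Phi$ is at most both $2\sum\Delta_i$ and $2\sum(1-\Delta_i)$. By (2), for $k\in\mathcal K_2$,
$$\mathrm E\|\Phi(\theta,I_k)\|/\hat w_k\le Cne^{-k_*}\pi(\hat w_k)/\hat w_k\le C\sqrt s/r .$$
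Now $h\mathcal N\asymp\beta s/r$. So the contribution of $\mathcal K_2$ to $\Psi(\theta)$ has norm at most $h\mathcal N$, except with probability $C_\beta s^{-1/2}\log s$.

Its contribution to $\hat s_j$, evaluated at $\theta$, has mean at most $Cme^{-k_*}\le C\sqrt s$. This contribution is at most $s$, except with probability $Cs^{-1/2}$.

*(iv) The covariates within cells.* For $k\in\mathcal K_1$ put $N_k=N(\theta,I_k)$ and $S_k=\sum(v^{\mathsf T}\tilde X_i)^2$, summing over the subjects examined in $I_k$.

Consider a cell with probability $p$ and count $N$, and let $\sigma^2\le1$ be the conditional variance of $v^{\mathsf T}X$ in it. The cell's expected contribution to $S_k$ is $\sigma^2\mathrm E(N-1)_+\ge np\sigma^2-1$. If the cell corresponds to waits in $B$, then (A1) and (A2) give
$$p\sigma^2=\min_y\mathrm E\{(v^{\mathsf T}X-y)^21_{\text{cell}}\}\ge\mu(B\cap[0,1])/\kappa .$$
Hence $\mathrm ES_k\ge cn\pi(w_k)-Cw_k/h$. Since $w_k\ge r$, we have $\sum_{\mathcal K_1}a_kw_k/h\le C/(\beta r^2)$. By (9), this is negligible against $\mathcal N$ for large $s$.

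Deleting a subject changes $S_k$ by at most 4, and does so only if the subject is examined in $I_k$. The Efron–Stein inequality gives $\mathrm{Var}(S_k)\le Cn\pi(w_k)$. The count $N_k$ has the same variance bound and has mean of order $n\pi(w_k)$. Since $n\pi(w_k)\ge m$, both $\sum a_kS_k$ and $\sum a_kN_k$ have standard deviation at most $C\mathcal N/\sqrt m$. Except with probability $C/s$, therefore,
$$\sum_{\mathcal K_1}a_kS_k\ge c\mathcal N,\qquad c\mathcal N\le\sum_{\mathcal K_1}a_kN_k\le C\mathcal N. \tag{10}$$

*(v) The contribution of $\mathcal K_1$.* Call this contribution $\Psi_1$. Condition also on covariates and schedules satisfying (10).

In the mean of $\Psi_1$, replace each $V_i$ by the left endpoint $t$ of its cell. By (3), (8) and (10), the error is at most $Ch\mathcal N$. In a cell with mean covariate $\bar X$,
$$\sum\tilde X_iF(t+b^{\mathsf T}X_i)=\sum\tilde X_i\{F(t+b^{\mathsf T}X_i)-F(t+b^{\mathsf T}\bar X)\}=\sum f(t_i)\tilde X_i\tilde X_i^{\mathsf T}b$$
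for some points $t_i$ in band $k$. Thus
$$v^{\mathsf T}\mathrm E\Psi_1\ge(c\|b\|-Ch)\mathcal N,\qquad\|\mathrm E\Psi_1\|\le C(\|b\|+h)\mathcal N .$$

The statuses of one subject in bands $k\le l$ have covariance $F(t)\{1-F(t')\}$ for some $t\le t'$ in these bands. This is at most
$$Ce^{-\max(|k|,|l|)}=Ce^{-|k|/2}e^{-|l|/2}e^{-||k|-|l||/2}.$$
The last factor has bounded row sums, and subjects are independent. Hence
$$\mathrm E\|\Psi_1-\mathrm E\Psi_1\|^2\le C\sum_{\mathcal K_1}a_kN_k\le C\mathcal N .$$
So $\|\Psi_1-\mathrm E\Psi_1\|\le h\mathcal N$, except with probability $C_\beta/s$.

*(vi) Conclusion.* There are at most $C_\beta$ candidates. With the stated probability, all of them satisfy
$$(c\|b\|-Ch)\mathcal N\le\|\Psi(\theta)\|\le C(\|b\|+h)\mathcal N .$$
One candidate has $\|b\|\le\sqrt d\,h$. So the minimizer has $\|b\|\le C\beta r\le r/2$ for small $\beta$. The bounds on $\hat s_j$ follow from (9), (10) and part (iii). ∎

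We now fix $\beta$ and prove the theorem. The point $\gamma^{(j)}$ lies on a nonrandom lattice that has at most $C$ points within $R_j$ of $\gamma$. Apply Lemma 3 to all these points at once. This accounts for the reuse of the data in different rounds.

Let $j_0<j_n$. By Lemma 2, Lemma 3 and induction,
$$\|\gamma^{(j)}-\gamma\|\le R_j\quad\text{and}\quad\hat s_j\asymp nH(R_j)\qquad\text{for all }j\le j_0, \tag{11}$$
except with probability
$$C/n+C\sum_{j\le j_0}\{nH(R_j)\}^{-1/3}\le C\{nH(R_{j_0})\}^{-1/3}. \tag{12}$$
The last inequality holds because Lemma 1(a) makes the sum geometric. The later moves have total length at most $4R_{j_0}$, so (11) implies $\|\hat\gamma-\gamma\|\le5R_{j_0}$.

Given $r\le1$, take the first $j_0$ with $5R_{j_0}\le r$. Then $H(R_{j_0})\asymp H(r)$, which proves the first assertion when $j_0<j_n$. Otherwise Lemma 1(a) gives $nH(r)\le C$, and the assertion is trivial.

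For the second assertion we may assume $M\ge2$ and $Mr_n<2$. Then $nH(r_n)\ge1$. Apply the first assertion with $r=Mr_n/2$ and use Lemma 1(a). ∎

### 5.4 Proof of Theorem 3

Choose a large $s_1$, and let $j_0$ be the last index with $nH(R_{j_0})\ge s_1$. By (4) and Lemma 1(a), this index exists for large $n$, is less than $j_n$, and satisfies $nH(R_{j_0})\le Cs_1$. By (12), the event (11) has probability at least $1-\alpha$ if $s_1$ is large enough.

On this event $\hat s_{j_0}\le Cs_1$. Taking $M$ larger than this bound gives $\hat\jmath\le j_0$, and hence $\|\hat\gamma-\gamma\|\le5R_{\hat\jmath}$. Also $nH(R_{\hat\jmath})\le C\hat s_{\hat\jmath}\le CM$. Lemma 1(a) then gives $5R_{\hat\jmath}\le C'r_n$. ∎

### 5.5 Proof of Proposition 4

Here constants may depend on $F$. Near the endpoint, $w(\tau-z)\asymp z$. The rest of the line contributes order $r^2$ to $H(r)$. For $r\le1/K$ this gives
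$$H(r)\asymp r^2+Kr^{1+\nu}+Kr^2\int_r^{1/K}z^{\nu-2}dz+r^2\int_{1/K}^1z^{\nu-3}dz .$$
In the five rows of the table, the orders are respectively
$$Kr^{1+\nu},\qquad Kr^2\log\frac e{Kr},\qquad K^{2-\nu}r^2,\qquad r^2\log(eK),\qquad r^2 .$$
Solving $nH(r)\asymp1$ proves the result for $K\le n^{1/\nu}$.

For $K=\infty$, $H(r)$ has order $r^\nu$, $r^2\log(e/r)$ or $r^2$ according as $\nu<2$, $\nu=2$ or $\nu>2$. The resulting rates equal those at $K=n^{1/\nu}$. Monotonicity of $1\wedge Kv$ in $K$ covers the remaining values. ∎

### 5.6 Proof of Theorem 5

Constants may now depend on the fixed quantities in Condition 1. We have
$$h\ll\delta_n\ll(nK)^{-1/2}\ll z_-\ll z_+\ll1/K,\qquad nKh\to\infty,\qquad\log(z_+/z_-)\sim\ell_n/2 .$$
For large $n$, the set $\mathcal U_i-\gamma^{\mathsf T}X_i$ has at most one point within $2z_+$ of $\tau$. Call subject $i$ *active* if there is such a point $\tau-\zeta_i$ with $\zeta_i\in[z_-,z_+]$. Let $D_i$ be the status at that examination. Put $\mathbf x_i=(1,X_i^{\mathsf T})^{\mathsf T}$ and
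$$Z_n=\delta_n\sum_{\rm active}\mathbf x_i\frac{F(\tau-\zeta_i)-D_i}{\zeta_i},\qquad\mathcal J=\frac{f_\tau}2\mathrm E(g_X\mathbf x\mathbf x^{\mathsf T}).$$

Integration against the intensity shows that
$$\delta_n^2f_\tau\sum_{\rm active}\mathbf x_i\mathbf x_i^{\mathsf T}/\zeta_i\to\mathcal J\quad\text{in probability}. \tag{13}$$
Indeed, the mean converges and the variance is $O(\delta_n^4nK/z_-)=o(1)$. Also $1-F(\tau-\zeta_i)\sim f_\tau\zeta_i$ uniformly, and the summands of $Z_n$ are $O(\delta_n/z_-)=o(1)$. Lindeberg's theorem gives $Z_n\to N(0,\mathcal J)$.

*Expansion of the estimator.* Theorem 2 and Proposition 4 give $b=\theta-\gamma=O_P(\delta_n)$. For $z\le c/K$, a subject has an event-free examination with true residual time in $[\tau-2z,\tau-z]$ with probability at least $cKz^2$. No event-free examination occurs after $\tau$. Hence $\hat\tau-\tau=O_P\{(nK)^{-1/2}\}$.

We shall prove
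$$\delta_n^{-1}(\gamma^*-\gamma)=J^{-1}(-\bar x,\ \mathrm I_d)Z_n+o_P(1). \tag{14}$$
With arbitrarily high probability, the rounded pair $(\theta,\hat\tau)$ takes one of boundedly many values. The leading term in (14) does not involve this pair. It is therefore enough to prove (14) for nonrandom sequences $(\theta,\hat\tau)$ with the orders just found. This is Le Cam's discretization device.

Uniformly over full cells, the sum of $\tilde X_i\tilde X_i^{\mathsf T}$ has mean $nKh\{2J/f_\tau+o(1)\}$. As in Lemma 3(iv), its entries have standard deviation $O\{(nKh)^{1/2}\}$. Summing over cells gives
$$\delta_n^2f_\tau M_n\to J\ \text{ in probability},\qquad\delta_n^2\sum1/z_i\to\tfrac12\mathrm Eg_X\ \text{ in probability}.$$

Given the covariates and schedules, $1-\Delta_i$ has mean $f_\tau z_i\{1+o(1)\}$ uniformly. The numerator of $\hat f_\tau$ has conditional variance $O_P(nK/z_-^2)=o_P(\delta_n^{-4})$. Thus $\hat f_\tau\to f_\tau$ in probability.

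The calculation in Lemma 3(v) shows that $\sum\tilde X_i\Delta_i/z_i$ has conditional mean
$$f_\tau M_nb+\{o(\|b\|)+O(h)\}\sum1/z_i=f_\tau M_nb+o_P(\delta_n^{-1}).$$
We claim that its conditionally centred part is $-\delta_n^{-1}(-\bar x,\mathrm I_d)Z_n+o_P(\delta_n^{-1})$. Let $\bar X_{(i)}$ be the mean covariate in the cell of subject $i$. Subjects occurring in both sums contribute at most
$$C\sum\{\|\bar X_{(i)}-\bar x\|^2+o(1)\}/z_i$$
to the conditional variance of the difference. This is $o_P(\delta_n^{-2})$, because the sum of $\|\bar X_{(i)}-\bar x\|^2$ over a cell has mean $o(nKh)$ uniformly.

A subject occurring in only one sum has its distance from $\tau$ within a factor 2 of $z_-$ or $z_+$. These subjects contribute $O_P(nK)=o_P(\delta_n^{-2})$. This proves the claim, and (14) follows. Since $(-\bar x,\mathrm I_d)\mathcal J=(0,J)$, the limit in (14) is $N(0,J^{-1})$.

*Local asymptotic normality.* Fix $t\in\mathbb R^{d+1}$. The corresponding local alternative shifts $\varepsilon_i$ by $y_i=\delta_nt^{\mathsf T}\mathbf x_i$, where $|y_i|\le r=O(\delta_n)$. For large $k$ we have $\tau-q_k\asymp w_k\asymp e^{-k}$. Also $\sum_{k\le0}e^{-|k|}w_k^{-2}<\infty$, and in particular $f$ is bounded.

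For an inactive subject, the indicator in (6) can be nonzero only if $e^{-k}\ge cz_+$ or $e^{-k}\le Cz_-$. For $k\ge0$ it has expectation at most $C\min\{1,K(e^{-k}+r)\}$. Summing over these two ranges, the expected squared Hellinger distance contributed by inactive subjects is
$$O(K\delta_n^2\log\ell_n)=o(1/n)$$
per observation.

For an active subject, all later examinations are beyond the endpoint under both laws. If $D_i=0$, all statuses are determined. If $D_i=1$, it remains to observe which interval contains the event. The earlier examinations lie to the left of $\tau-c_0/K$. Applying (6) to these examinations alone shows that the intervals before the last contribute $O(Kr^2)$ to the squared Hellinger distance. The last interval has probability at least $c/K$, which changes by $O(r)$, so it also contributes $O(Kr^2)$. The probability that $D_i=1$ tends to one and changes by $O(r)$. The conditional laws given $D_i=1$ are therefore at squared distance $O(Kr^2)=o(1/n)$.

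It follows that the alternative law of the sample is within $o(1)$, in total variation, of the law in which only the distributions of the active $D_i$ are changed. The probability $p_i=\Pr(D_i=0)\sim f_\tau\zeta_i$ changes by $f_\tau y_i\{1+o(1)\}=o(p_i)$, uniformly in $i$. A Taylor expansion of these Bernoulli likelihoods, together with (13), gives the log likelihood ratio
$$t^{\mathsf T}Z_n-\tfrac12t^{\mathsf T}\mathcal Jt+o_P(1).$$
The total variation approximation transfers this expansion to the full model.

By (14) and Le Cam's third lemma, $\gamma^*$ is regular. The $\gamma$-block of $\mathcal J^{-1}$ is $J^{-1}$, which is the bound in the convolution theorem (van der Vaart, 1998, Chapters 6–9). ∎
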